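# The Context Size Needed to Separate Regular XML Languages Is Computable but Not Primitive Recursive

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to infer an XML Schema Definition (XSD) is to identify the type of an element by the last k names on its path. This leaves open how k should be chosen. We answer the question when the wanted and the unwanted documents are each described by a tree automaton. We prove that it is decidable whether two such sets can be separated by a Boolean combination of k-local XSDs for some k, where content models are arbitrary regular languages. If they can, the least k and a separator are computable. The same holds for separation by the single occurrence automata that the inference algorithm *i*Local collects. For strings, the corresponding problem is solved by a small bound on k. For XML we show that no primitive recursive bound exists, and that the decision problem is not primitive recursive. Our algorithm therefore uses a finite certificate that every context size fails.

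## 1. INTRODUCTION

An XML Schema Definition may let the content of an element depend on the path leading to it. In most published schemas the last two or three names of that path suffice [14]. Bex, Neven and Vansummeren [2] exploit this. Their algorithm *i*Local groups the elements of a corpus by the last k names on their paths and learns one content model per group. The user supplies k, and the authors list its choice among the main open issues of their approach.

To see what is at stake, consider Figure 1.

```
<order> <item>...<item> <price/>    </item>...</item> </order>
<stock> <item>...<item> <supplier/> </item>...</item> </stock>
```

**Figure 1: A document with items nested d deep.**

Suppose we want this document, but not the one in which `price` and `supplier` are exchanged. For k ≤ d, both show the same contexts with the same contents. If the nesting depth is unbounded, every k fails. Trying k = 1, 2, … finds the least adequate context size when there is one, but never tells us when to give up.

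**Setting.** Positive examples alone cannot rule out the need for a larger context (cf. Gold [10]). We therefore assume that two regular sets of documents are given, a set K to be accepted and a set L to be rejected. Either may be a finite corpus, a schema, or the complement of a schema. We ask whether, for some k, the contexts and contents occurring in a document tell K from L. In schema terms, we ask for a Boolean combination of k-local XSDs that contains K and is disjoint from L. We ignore attributes and data values, and we do not require content models to be deterministic expressions.

**Contributions.** In this setting we prove the following.

- The existence of a separator is decidable, and the least k is computable (Theorem 2). Taking L to be the complement of K decides whether K is itself such a Boolean combination.
- The same holds when contents are observed through any fixed finite set of regular tests (Theorem 1). This covers the single occurrence automata of *i*Local.
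- The least k has no primitive recursive bound in the size of the input, and neither problem has a primitive recursive decision procedure (Theorem 3).

The difficulty comes from siblings with equal names. They allow many elements to share one path, and the number of these elements limits what can appear below that path. Documents can thus simulate counters. We handle this by passing to a limit of indistinguishable pairs of documents and showing that counting matters at only finitely many places of the limit.

**Outline.** Section 2 reviews related work and Section 3 fixes notation. Section 4 gives the algorithm. Section 5 defines its certificates and proves them sound, and Section 6 proves them complete. Section 7 contains the lower bound, and Section 8 concludes.

## 2. RELATED WORK

**Schema inference.** Later work enlarged the learnable classes of content models [1] and gave learners with minimality guarantees [8]. These results concern the strings of children and do not determine the context size.

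**Expressiveness of XSDs.** Martens et al. [14] characterize XSDs through paths and decide whether a regular language is definable by one. Gelade et al. [9] compute the least XSD containing a regular language, which settles separation by a single unrestricted XSD. Löding and Thomas [13] decide whether a regular language is a Boolean combination of a *given number* of deterministic top-down languages. We bound neither the number of schemas nor k.

**Local testability and separation.** For strings, Place, van Rooijen and Zeitoun [16] decide separation by locally testable languages, with a window size linear in the size of a recognizing monoid. This is the closest precedent. For ranked and for unordered trees, Place and Segoufin [15] decide whether a single language is locally testable. Their neighborhoods are subtrees of bounded depth, whereas ours are paths. Separation of regular tree languages is decidable for piecewise testable separators [11] and undecidable for deterministic tree-walking automata [3]. We know of no earlier solution to the problem studied here.

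**Techniques.** Pumping a repeated segment until it is longer than the window goes back to Straubing's delay theorem [18] and is central in [16]. Cutting and gluing trees at nodes of equal type is used in [15]. Folding a branch at an increasing pair of counter vectors comes from Karp and Miller [12] and from well-structured transition systems [7]. Representing a counter by parallel threads is familiar from lower bounds for alternating automata [6].

## 3. BACKGROUND

**XML fragments.** Fix a finite set E of element names. A *fragment* is a possibly empty sequence ⟨a₁⟩f₁⟨/a₁⟩…⟨aₙ⟩fₙ⟨/aₙ⟩, where the aᵢ are names and the fᵢ are fragments. Each element has a *path*, the string of names from the top level down to and including its own.

A *fork* of f is a pair (p, w), where p is the path of an element and w is the string of names of its children. The empty path together with the string of top-level names is also a fork. For k ≥ 1, let p|ₖ consist of the last k names of p, or all of p if it is shorter. The pairs (p|ₖ, w) are the *k-forks* of f.

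**Local XSDs.** By [2, Proposition 1 and Definition 2], a *k-local XSD* amounts to a map ρ from strings of at most k names to regular languages over E. A fragment is valid if w ∈ ρ(u) for each of its k-forks (u, w).

**Regular languages.** From tree automata for K and L one can compute a finite monoid H and maps αₐ : H → H such that membership in K and L is determined by

val(⟨a₁⟩f₁⟨/a₁⟩…⟨aₙ⟩fₙ⟨/aₙ⟩) = α_{a₁}(val f₁) ⋯ α_{aₙ}(val fₙ).

See, e.g., [4]. We may assume that every element of H is the value of a fragment.

**Views.** An inference algorithm records only part of each string of children.

**Definition 1.** A *view* is a map φ from E\* to the nonempty subsets of a finite set Φ, such that {w : c ∈ φ(w)} is a given regular language for each c ∈ Φ. The *k-profile* of f is the set of pairs (u, c) with c ∈ φ(w) for some k-fork (u, w) of f. The view *separates K and L at k* if no member of K has the same k-profile as a member of L.

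For example, let φ(a₁…aₙ) = {(in, a₁), (a₁, a₂), …, (aₙ, out)}, and let φ map the empty string to {(in, out)}. The k-profile is then the family of single occurrence automata built by *i*Local.

The absence of (u, c) from the profile is expressed by a k-local XSD. So the fragments with a given k-profile form a Boolean combination of k-local XSDs, which is effectively regular. For fixed k we can therefore decide whether φ separates K and L, and construct a separator if it does.

**Cost logic.** *Cost monadic logic* extends monadic second-order logic (MSO) by atoms |X| ≤ N, which may only occur positively.

**Fact 1** (Colcombet and Löding [5]). *Given a sentence of cost monadic logic, it is decidable whether there is an N for which it holds in all finite trees.*

This applies to strings, and to unranked trees through their binary encoding. We write ω for an infinite count, with 0·ω = 0.

## 4. DETERMINING THE CONTEXT SIZE

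Our goal is to prove the following two theorems.

**Theorem 1.** *Given regular K and L and a view φ, it is decidable whether φ separates K and L at some k. If it does, the least such k is computable.*

**Theorem 2.** *Given regular K and L, it is decidable whether, for some k, a Boolean combination of k-local XSDs contains K and is disjoint from L. If so, the least such k and a separator are computable.*

**Content models.** We first show that one computable view is as good as all content models together.

**Proposition 1.** *From K and L one can compute a view with the following property for every k. If a member of K and a member of L have the same k-profile, then some member of K and some member of L have the same k-forks.*

*Proof.* A *filling* of w = a₁…aₙ is a sequence h₁, …, hₙ in H. Its *record* consists of the product α_{a₁}(h₁)⋯α_{aₙ}(hₙ) and the vector counting the pairs (aᵢ, hᵢ). One record is below another if the products agree, the vectors have the same support, and the first vector is at most the second. Write w ≼ w′ if each record of w is below a record of w′.

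By the lemmas of Dickson and Higman, ≼ is a well-quasi-order. So E\* is a finite union of directed sets. Let D₁, …, Dₘ be the downward closures of their sets of records. Each Dⱼ is generated by finitely many records with entries in ℕ ∪ {ω}. Let Cⱼ be the set of strings all of whose records lie in Dⱼ. It is effectively regular, since only counts up to a threshold matter. We have:

1. The sets Cⱼ cover E\*.
2. For all j and N ≥ 1, a single string has records above all generators of Dⱼ, with ω replaced by N.

For any proposed list of generators, (1) is decidable, and (2) is decidable by Fact 1. We can therefore find a list satisfying both by enumeration. Let φ(w) = {j} for the least j with w ∈ Cⱼ.

Let f ∈ K and f′ ∈ L have the same k-profile. By (2), there is a string wⱼ that is ≼-above every string of class j occurring in f or f′. Rebuild both fragments bottom-up, replacing each string of class j by wⱼ. A filling with a dominating record has room for all the old children, and its other positions can be filled with copies of them. Values are preserved, and each fork (p, w) of class j becomes (p, wⱼ). The new fragments have the same k-forks. □

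Fragments with the same k-forks satisfy the same k-local XSDs. Theorem 2 thus follows from Theorem 1 applied to this view.

**Path grammars.** Next we discard sibling order. A *path grammar* has a finite alphabet Σ and a finite set Q of states. The states are split into two *sides*, each with a start state. There are finitely many *rules*. A rule has a *head* q and a list of *slots* (a, q′), with a ∈ Σ and q′ on the side of q. Some slots are *starred*.

In a *tree* of the grammar, each node carries a rule, whose head is the node's state. The node has one child for each ordinary slot and one or more for each starred slot. A child for the slot (a, q′) has state q′ and is reached by an edge labeled a. Trees are finite.

The *past* of a node is the left-infinite word …###a₁…aₙ, where a₁…aₙ labels the path from the root and # ∉ Σ. Its last k letters form the node's *k-window*. A *k-collision* is a pair of trees, one from each start state, with the same set of k-windows.

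**Proposition 2.** *From K, L and φ one can compute a path grammar that has a k-collision for every k if, and only if, φ separates K and L at no k.*

*Proof.* Let Σ be the disjoint union of E and Φ. Each side has a copy of H, a start state, and a state *leaf* whose only rule has no slots.

For h ∈ H, C ⊆ Φ and X ⊆ E × H, consider the strings (a₁, h₁)…(aₙ, hₙ) that use exactly the letters of X, have product h, and satisfy φ(a₁…aₙ) = C. They form a regular language. Its Parikh image is a computable finite union of linear sets.

For each of these linear sets, create a rule with head h. A letter of X gets one starred slot if some period is positive on it. Otherwise it gets as many ordinary slots as the base vector prescribes. Add a slot (c, *leaf*) for each c ∈ C. The two start states receive copies of the rules for the values accepted by K and L, respectively.

Each fragment of K yields a tree from the first start state whose leaf paths are the words pc with (p, w) a fork and c ∈ φ(w). Conversely, each tree from that state arises in this way after duplicating some subtrees in starred slots, which changes no window. The same holds for L. So a (k+1)-collision yields equal k-profiles, and equal k-profiles yield a k-collision. □

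**The algorithm.** Section 5 defines finite objects called blueprints, some of which are certificates. Being a certificate is decidable (Proposition 3). A certificate exists exactly when there is a k-collision for every k (Propositions 4 and 5). Algorithm 1 therefore terminates with the correct answer, which proves Theorem 1.

```
Algorithm 1  ContextSize
Input:  regular languages K and L, and a view φ
Output: the least k at which φ separates K and L, or "none"
1: construct the path grammar of Proposition 2
2: for i = 1, 2, ... do
3:    if φ separates K and L at i then return i
4:    if the i-th blueprint is a certificate then return "none"
```

## 5. CERTIFICATES

Fix a path grammar. A certificate will be a finite graph, together with evidence that both sides can produce exactly the labels of its walks as windows.

**Pins.** Let G be a graph with edges labeled in Σ ∪ {#}. In a *pinned* tree, the root and some other nodes are pinned to vertices of G. The *pin* of such a node is the pair of its vertex and its state. A downward path *fits* if its label is the label of a walk in G that is at the prescribed vertex at every pinned node. The tree is *k-legal* if all downward paths with at most k edges fit.

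Cutting a tree at its pinned nodes yields *pieces*. A piece has a pinned root and may have *holes*, which are pinned leaves with a state but no rule. A path fits exactly when its segments within the pieces fit. Hence gluing along equal pins preserves k-legality. We use this throughout.

**Blueprints.** Let S(R) denote the set of heads of a set R of rules. A *fan* is a tuple (R, (Rₐ)_{a∈Σ}) of sets of rules such that, for all a,

S(Rₐ) = {q′ : some rule in R has a slot (a, q′)}.

**Definition 2.** A *blueprint* consists of a finite graph G, in which every vertex has an incoming edge, and a finite list of budgets, as follows.

1. *Public part.* Some fans are declared *public*. Their first components are the *public vertices*, and each of these contains rules of both sides. A public fan contributes an edge labeled a from R to each nonempty Rₐ, which must be public as well. No other edges meet public vertices.

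2. *Anchors.* Each *anchor* has exactly one incoming edge, which comes from an anchor. One anchor ⊥ has a loop labeled #. Some anchors are *sources*. The other anchors have edges only to anchors.

3. *Plans.* Each source e is the root of its own finite tree, its *plan*, in which sibling edges have distinct labels. The other vertices of this tree are *plan vertices*. Some of its leaves are *tips*, and each tip is given copies of the outgoing edges of one of its proper ancestors in the plan. Sources and plan vertices have no further outgoing edges. Every vertex v of a plan, including e, has a *shadow* R(v). The shadows of v and its successors, with ∅ for missing labels, form a public fan.

4. *Budgets.* A *budget* b belongs to a source e and a state q ∈ S(R(e)). It assigns a vector b(v) ∈ (ℕ ∪ {ω})^Q to each vertex v of the plan of e. The only nonzero entry of b(e) is b(e)(q). This entry is 1 or ω, and b is called *single* or *infinite* accordingly. For each v there is a multiset of rules from R(v), with multiplicities in ℕ ∪ {ω}, that has
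   - at most b(v)(p) rules with head p, for each state p, and
   - at least b(v′)(p) slots (a, p), for each p and each edge labeled a from v to v′. A starred slot counts as ω slots.

   For each side and each plan vertex v, some budget of that side has b(v) ≠ 0.

The public part describes windows that a tree can produce as often as it likes. Anchors describe finitely many exceptional pasts. Plans describe what follows them, and budgets show that enough nodes are available there. Taking shadows turns any walk within a plan into a public walk with the same label.

**Definition 3.** A *k-witness* for a side is a k-legal tree from its start state, with the root pinned to ⊥ and no node pinned to a plan vertex, such that the following hold for the rules and budgets of that side.

- **(W1)** For each public fan (R, (Rₐ)) and each rule r ∈ R, at least k nodes carry r, are pinned to R, and have every child along an edge a pinned to Rₐ.
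- **(W2)** From each anchor there is a walk, possibly empty, to an anchor to which some node is pinned.
- **(W3)** For each infinite budget for (e, q), at least k nodes have pin (e, q).
- **(W4)** Each single budget b for (e, q) has its own *reserved* node with pin (e, q). All holes of the piece starting there are pinned to public vertices. At most ∑ b(ℓ)(p) of them have pin (R, p), where the sum ranges over the tips ℓ with shadow R.

A *certificate* is a blueprint that has a k-witness for both sides and all k ≥ 1.

**Proposition 3.** *It is decidable whether a blueprint is a certificate.*

*Proof.* Regard rules and pins as node labels. The conditions that do not mention k are MSO-definable, and so is fitting. A side lacks a witness for some k exactly when, for some N, every labeled tree violates one of those conditions, or has a non-fitting path with at most N nodes, or has at most N nodes of a kind required by (W1) or (W3). Apply Fact 1. □

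**Soundness.** We say that a piece *follows the public fans* if its nodes can be assigned public vertices, in agreement with its pins, as follows. Every node other than a hole carries a rule from its vertex, and its children are assigned according to a public fan of that vertex.

**Lemma 1.** *Let b be a budget for (e, q), let k ≥ 1, and fix a finite vector n_ℓ ≤ b(ℓ) for each tip ℓ. There is a nonempty finite family of at most b(e)(q) k-legal pieces with root pin (e, q) such that:*

1. *every walk of length at most k from e to a vertex v with b(v) ≠ 0 labels a path from one of the roots;*
2. *at least ∑ n_ℓ(p) holes have pin (R, p), where the sum ranges over the tips with shadow R;*
3. *each piece follows the public fans once its root is repinned to R(e).*

*Proof.* Identify walks from e with their labels. Each tip ℓ lies on a cycle. Choose a walk u_ℓ longer than k that descends the plan to ℓ and then repeats this cycle. No u_ℓ is a prefix of another. Consider the finite tree of walks obtained by stopping at the u_ℓ, and otherwise at a fixed length larger than k and all |u_ℓ|.

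Working upwards, assign to each walk u, ending in v, a finite vector n(u) ≤ b(v) with the same support as b(v). At u_ℓ, take n(u_ℓ) ≥ n_ℓ. At an inner walk u, some finite part of the multiset from Definition 2(4) can supply n(ua) children for every a. Take n(u) at least as large as its vector of heads.

Now build the pieces downwards, with as many roots as the vector of the empty walk prescribes. At u there are at least n(u) nodes. Apply the chosen rules to some of them, with enough children in the starred slots. Apply arbitrary rules of R(v) to the others, which the fan condition makes possible. Where the tree of walks was stopped, leave holes pinned to the shadows.

Properties 1–3 hold by construction. All holes have depth greater than k. So a path of at most k edges fits through the plan if it starts at a root, and through the shadows otherwise. □

**Proposition 4.** *If there is a certificate, then there is a j-collision for every j.*

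*Proof.* Fix a side, and let k = j + |G|, where |G| is the number of vertices. We build a tree whose j-windows are exactly the labels of the walks of length j in G.

*The pieces to be placed.* For each public walk of length k, choose a state of our side among the heads of its last vertex. Going backwards with the fan condition gives a piece that follows the public fans and contains a path with the label of the walk. For each infinite budget, take the pieces of Lemma 1 with all n_ℓ = 0. Let n be the total number of all these pieces.

Let m be the number of budgets plus |G||Q|. Put M = k + n + m, and take an M-witness t. By (W1), every pin (R, p) of our side with R public and p ∈ S(R) is the root pin of a k-legal tree. We can therefore *close* any hole of our pieces by attaching such a tree.

*Two ways to place a piece.* A pin A *leads to* a pin B if A = B or some k-legal tree with root pin A contains a node with pin B. This relation is transitive. A pin is *abundant* if t has M pairwise incomparable nodes with that pin. A pin is *cheap* if an abundant pin leads to it.

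Let P be one of our n pieces, with root pin A. If A is cheap, then P is contained in a k-legal tree with an abundant root pin. If A is not cheap, we claim that the pin of some hole of P leads to A.

Suppose first that P follows the public fans, and regard all its nodes as pinned. Consider a node, other than a hole, whose pin B leads to A. The root is one such node. Since B is not abundant, two of the M occurrences of the node's rule and fan given by (W1) are comparable in t. So one of the node's children has a pin that leads to B, and hence to A. Descending in this way, we reach a hole.

Suppose next that A = (e, q). By (W3), t has two comparable nodes with pin A. Take the subtree at the upper one, and repin its root to A′ = (R(e), q). It remains k-legal. Indeed, a fitting walk from e stays in the plan, so it meets no further pin and can be replaced by its shadow. Thus A′ leads to A, and A′ is not cheap. By Lemma 1(3) and the previous case, some hole leads to A′, and hence to A. This proves the claim.

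So if A is not cheap, we can close all other holes and extend P to a *loop*. This is a k-legal partial tree with root pin A and a single hole, whose pin is also A.

*Assembly.* In t, replace the piece at each reserved node by the piece of Lemma 1. By (W4), the vectors n_ℓ can be chosen so that all subtrees at the old holes can be reattached. Close the remaining holes. The pinned nodes of t and their ancestor relation are preserved.

*Protect* the reserved nodes and one node for each pin occurring in t. These are at most m nodes. For each abundant pin, take its M incomparable nodes and discard those at or above a protected node. At least n remain.

Each piece with a cheap root pin needs one of these nodes, and we choose them greedily. Take a deepest node that is available to a piece not yet served, and discard all nodes at or above it. This removes at most one node per abundant pin, so all pieces are served, and the chosen nodes are incomparable.

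Replace the subtrees at the chosen nodes by the trees containing the respective pieces. Insert the loop of each remaining piece at a protected node with the same pin. The result is k-legal and contains all the pieces and protected nodes.

*Its windows.* The root is pinned to ⊥, so every k-window labels a walk in G. An anchor has only one incoming walk of each length, so a pin on an anchor determines the node's k-window.

Conversely, the label of a walk of length k is a k-window in each of the following cases.

- The walk is public or uses only plan vertices. We placed a piece for it or for its shadow.
- The walk passes through a source into its plan. Use Lemma 1(1) and the last condition of Definition 2(4).
- The walk ends at an anchor to which a node of t is pinned. One such node was protected.

By (W2), and because every vertex has an incoming edge, every walk of length j is part of such a walk. Its label is therefore a j-window. □

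## 6. EXISTENCE OF CERTIFICATES

This section proves the converse.

**Proposition 5.** *If there is an n-collision for every n, then there is a certificate.*

We take a limit of the collisions and fold it into a blueprint. We then stretch the original trees into witnesses.

### 6.1 The limit

Choose an n-collision for each n. For a finite word w and a rule r, count the nodes of the n-th collision that carry r and whose past ends in w. After passing to a subsequence, each of these countably many counts is eventually constant or tends to infinity. Call its limit c(w, r) ∈ ℕ ∪ {ω}. We have c(w, r) = ∑ₐ c(aw, r), with a ranging over Σ ∪ {#}.

For a left-infinite word x, let c(x, r) be the minimum of c(w, r) over the suffixes w of x. All sufficiently long suffixes attain it. Put R(x) = {r : c(x, r) > 0}, and call x a *point* if R(x) ≠ ∅. Then:

- Every w with c(w, r) > 0 is a suffix of a point, by the displayed sum.
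- For every point x, the set R(x) contains rules of both sides, since the trees collide.
- (R(x), (R(xa))_{a∈Σ}) is a fan, *the fan of x*. This holds for finite words by the definition of trees, and passes to x through a long suffix.

Draw an edge labeled a from x to xa whenever both are points. The point ⊥ = …### has a loop labeled #. Every point has exactly one incoming edge, so any two points of a connected component have a common ancestor. Consequently, either a component has a unique cycle from which all its points descend, or each of its points has infinitely many distinct ancestors.

A point is *common* if infinitely many points have its fan, and *rare* otherwise. There are finitely many fans, so there are finitely many rare points. A point is *outer* if it lies on no cycle and neither it nor any descendant is rare.

The public fans of our blueprint are the fans of common points. All but finitely many points have only common neighbors and differ from ⊥. So the nonempty components of public fans are public vertices, and every public vertex has an incoming edge. A *public pin* is a pair (R, q) with R public and q ∈ S(R).

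### 6.2 The blueprint

**Blocks.** Let x lie on no cycle, and let y = xu be a point. Let Reach(x, y) be the set of pairs (q, q′) such that q′ can be reached from q along u, using a slot of a rule in R(z) at each point z on the way.

For a set Y of public pins, let Win_Y be the largest assignment of sets of states to points such that q ∈ Win_Y(x) implies:

- some rule in R(x) with head q has q′ ∈ Win_Y(xa) for all its slots (a, q′), and
- (R(x), q) ∈ Y if x is outer.

Thus q can be expanded from x, possibly forever, while showing only pins from Y at outer points.

Put m = |Q| + 1. A *block* is a sequence x₀, …, xₘ of points on no cycle, each a proper descendant of the previous one, such that

- all xᵢ have the same R(xᵢ) and the same Win_Y(xᵢ) for every Y, and
- Reach(xᵢ, xᵢ′) is the same relation for all i < i′.

By Ramsey's theorem, every infinite chain of distinct points that avoids cycles contains a block.

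**Anchors.** Consider the finitely many components that contain ⊥ or a rare point.

If such a component has a cycle, call the cycle a *hub*. The *core* consists of the points off the hub that lie on paths from the hub to rare points. The children of hub points off the hub are *entrances*.

If it has no cycle, choose a block among the common ancestors of its rare points. The *stem* is the path from x₀ up to, but excluding, xₘ. The *core* consists of the points on paths from xₘ to rare points. The *entrance* is x₀.

In both cases, the *sources* are the children of hub or core points that belong to neither. They are outer.

The anchors are all hub, stem, core and source points, with the edges between them. We close each stem into a cycle by an extra edge from its last point to x₀, labeled like the edge to xₘ. Stem points are common and R(x₀) = R(xₘ). So the map y ↦ R(y), which we again call the shadow, sends this cycle to a public walk.

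**Budgets.** Let e be a source, and let c(e, q) be the sum of c(e, r) over the rules with head q. We first define budgets on all points eu.

If c(e, q) = ω, define one infinite budget. Put b(eu)(p) = ω if (q, p) ∈ Reach(e, eu), and 0 otherwise. The multiset required by Definition 2(4) consists of ω copies of each rule of R(eu) whose head has a nonzero entry.

Suppose 0 < c(e, q) < ω. For a fixed long suffix of e and all large n, exactly c(e, q) nodes of the n-th collision have state q and a past ending in that suffix. Longer suffixes have the same limit count. So these nodes agree with e on any given number of letters once n is large.

Number these nodes. Pass to a further subsequence so that, for each of them and all u and r, the number of its descendants at relative path u that carry r converges in ℕ ∪ {ω}. These limits give multisets of rules from R(eu). Their vectors of heads define one single budget for each numbered node, and the required inequalities pass to the limit.

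At every point eu, each side has a budget with b(eu) ≠ 0. To see this, take for each large n a node of that side whose past ends in a long suffix of eu. Consider its ancestor |u| levels up, with state q. Either c(e, q) = ω, and the infinite budget is nonzero at eu, or the ancestor is a numbered node. If the latter always happens, the same number occurs for infinitely many n.

**Plans.** By König's lemma there is a depth d with the following property, for all sources e, sets Y and states q.

> (∗) Suppose q can be expanded from e to depth d, using rules of R(y) at each point y, so that every node, in state p at point y, has (R(y), p) ∈ Y. Then q ∈ Win_Y(e).

Cut each path from e at the first point of depth at least d that ends a block x₀, …, xₘ on this path with b(x₀) ≤ b(xₘ) for all budgets b of e. By Dickson's lemma and Ramsey's theorem, every infinite path is cut. What remains is a finite tree, the plan of e.

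The cut points are the tips. The tip xₘ copies the outgoing edges and the budget multisets of x₀. The shadow of a point y in the plan is R(y). This completes a blueprint with graph G.

### 6.3 The witnesses

Fix k ≥ 1. The original trees pass between the public part and the rest of G, although G has no such edges. We first allow these passages and then move them out of sight.

**Drafts.** Stem, core, source and plan vertices are called *site vertices*. Let G⁺ be G with the following additional edges, called *ramps*:

- from R(y) to the entrance x₀ of a stem, where y is the parent of x₀ among the points;
- from a stem point y to R(ya), whenever ya is a point outside the stem and the core;
- from v to R(ℓ), for each edge of G from a vertex v to a tip ℓ.

Each ramp has the label of the edge it is derived from. A *draft* is a pinned tree such that:

- **(D1)** every downward path with at most k edges fits by a walk in G⁺ that uses site vertices only at nodes pinned to them;
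- **(D2)** every node pinned to a site vertex v carries a rule of R(v), and all its children are pinned.

A *visit* is a maximal connected set of nodes pinned to site vertices. A tree edge is a *ramp edge* if it leaves a visit, or enters a visit at a stem. A draft is *slow* if no downward path with at most k edges contains both a ramp edge and a node pinned to a core point or source. Gluing slow drafts along public pins preserves slowness, since any path between a public pin and a core point or source contains a ramp edge.

**Lemma 2.** *Removing the pins on stem and plan vertices from a slow draft with root pinned to ⊥ gives a tree that is k-legal in G.*

*Proof.* Take a path with at most k edges and its walk from (D1). If the walk meets a core point or source, it uses no ramp, so it lies in G. Otherwise, replace its stem and plan vertices by their shadows. The result lies in a hub or in the public part, and respects the remaining pins. □

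Call a draft *direct* if each visit starts at an entrance, never uses the extra edge of a stem, and takes the ramp instead of entering a tip.

**Lemma 3.** *Each side has a direct draft from its start state, with root pinned to ⊥, that satisfies (W1)–(W3). Moreover, each single budget b for (e, q) of that side has its own node with pin (e, q), below which the visit has at most b(ℓ)(p) exits at tip ℓ in state p.*

*Proof.* Put ν(x) = x if the point x is an anchor or a plan vertex other than a tip. Put ν(x) = R(x) otherwise. All points of the second kind are common, and ν maps edges between points to edges of G⁺.

*Mark* all hub points. For each public fan, also mark k points with that fan which, together with their children, are of the second kind. Start from the marked points, the site vertices and their children. Let B be the finite set of left-infinite words obtained from these by deleting at most k final letters or appending at most k letters.

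Choose j so that distinct members of B differ within their last j letters, and so that their counts c are attained by their suffixes of length j. Put J = j + 2k + |G|.

Take the n-th collision, with n so large that:

- the count for each word of length at most J equals its limit if that is finite, and is at least k otherwise;
- the numbered nodes agree with their sources on J letters and attain the finite budget entries at all tips.

A node agrees on j letters with at most one x ∈ B. If it does, it carries a rule of R(x), and in particular x is a point. We identify nodes with points by two rules.

(a) Each node that agrees with an entrance on j + k letters is identified with that entrance. If a node is identified with a site vertex y other than a tip, then its children along edges a are identified with ya.

(b) For each marked point x and each r ∈ R(x), select a node that carries r and agrees with x on J letters. Identify it with x. Unless x is a hub point, also identify its children along edges a with xa.

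Pin each node identified with x to ν(x). Directness, (D2) and (W1) are immediate. A node that agrees with a site vertex on at least J − k letters has an ancestor, possibly itself, that agrees with the entrance on j + k letters. It is therefore identified by (a). This gives (W2), (W3) and the statement about single budgets.

It remains to check (D1). Given a path with at most k edges, we assign to its nodes consecutive points, with which they agree on at least j letters.

Suppose some node of the path is identified by (a). Extend its point along the path. The nodes above the entrance receive proper ancestors of the entrance, which are not site vertices. Every other node that receives a site vertex is identified with it by (a).

Otherwise, extend from a node identified by (b). If there is none, extend from any point that agrees with the last node on J letters. All nodes then agree with their points on at least J − k letters. By the observation above, none of these points is a site vertex.

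If the path has a pinned node, the assigned points lie in B, so they agree with every identification on the path. In all cases, applying ν gives the required walk. □

**Continuations.** Stretching a visit creates new side branches, which must themselves be completed to finite slow drafts. Let Y be the set of public pins that occur as root pins of slow drafts.

Let v be a stem vertex, a plan vertex, or an entrance next to a hub, and let q ∈ Win_Y(v). Expand (v, q) by rules that witness membership in Win_Y, pinning all nodes. At the end of a stem we may either return to x₀ or enter the core. At a tip we may either continue in the plan or take the ramp. All these choices preserve membership in Win_Y within the visit, because Win_Y(x₀) = Win_Y(xₘ) in every block.

On each branch, stay in the stem, and later in the plan, until more than k steps have been spent there. Then move on at the next opportunity. Branches that leave the stem sideways take their ramps at once. The expansion is finite, and all its exits have pins in Y. Close them with slow drafts.

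We call the result a *continuation* of (v, q). Attaching it below a node of a draft creates no violation of slowness that involves its new edges, whatever happened earlier in the visit.

**Lemma 4.** *Y contains every public pin.*

*Proof.* In the drafts of Lemma 3, consider the nodes pinned to a public vertex, a source or a plan vertex. Call such a node *bad* if its pin, after passing to the shadow where necessary, is not in Y. Every public pin occurs by (W1). So if the lemma fails, there is a bad node z with no bad node below it.

Take the subtree at z. If z belongs to a visit, repin the rest of that visit to its shadows. This gives a draft with a public root pin outside Y. We make it slow by treating each of its topmost visits.

Such a visit lies strictly below z, so none of its nodes or exits is bad. All tips have depth at least d. By (∗), each node of the visit at a source e has its state in Win_Y(e). Going upwards, the same holds at core points, since these are not outer.

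If the visit starts next to a hub, replace the whole subtree at its entrance by a continuation.

If it starts in a stem, keep its pass through the stem. Replace the subtrees at its sideways exits by slow drafts, which exist because these exits are not bad. The nodes at xₘ have states in Win_Y(xₘ) = Win_Y(x₀). Repin them to x₀, and replace their subtrees by continuations.

The result is a slow draft whose root pin is outside Y, a contradiction. □

By Lemma 4 and the fan condition, Win_Y(v) = S(R(v)). So continuations exist for all states that can arise.

*Proof of Proposition 5.* Start from the direct draft of Lemma 3. Each block x₀, …, xₘ used in the blueprint has been closed into a cycle of G.

Consider an original node with pin (xᵢ, q), where 1 ≤ i < m and (q, q) belongs to the block's common Reach relation. Then q can be reached from q along the segment from xᵢ to xₘ, and also along the segment from x₀ to xᵢ. So there is a partial tree that goes once around the cycle, from pin (xᵢ, q) back to the same pin.

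Insert k copies of it directly above the node. Close its side branches by continuations, or by slow drafts where they leave a stem. Do this for every such node and block.

The new draft is slow. An original branch that enters a core from a stem, or leaves a plan at a tip, runs through the whole corresponding block. Two of its states at x₁, …, xₘ are equal, since m > |Q|. The branch has therefore received k extra rounds of the cycle. The new side branches create no violation, by the construction of continuations.

Apply Lemma 2, and then remove the pins of all new nodes. The result is k-legal and has no pins on plan vertices. Conditions (W1)–(W3) persist, because every original node was kept and insertions occurred only at stem and plan vertices. The holes of the piece at a reserved node are exactly the original exits below it in its visit, so (W4) follows from Lemma 3.

We have obtained a k-witness for each side. The blueprint does not depend on k, so it is a certificate. □

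## 7. A LOWER BOUND

Algorithm 1 comes with no explicit bound on its running time. We now show that no primitive recursive one is possible.

**Theorem 3.** *Let K and L be given by nondeterministic tree automata, with the set of names part of the input. Neither the problem of Theorem 1 nor that of Theorem 2 is primitive recursive. On separable instances, the least k is not bounded by any primitive recursive function of the input size. For Theorem 1, this holds already for the view of iLocal.*

A *reset machine* has finitely many control states and counters, initially zero. An instruction δ = (s, op, s′) moves from s to s′ and increments, decrements or resets one counter. A decrement requires a positive value. The machine *terminates* if it has no infinite run. By König's lemma, its runs then have a maximum length T.

**Fact 2** (Schnoebelen [17]). *Termination of reset machines is not primitive recursive.*

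*Proof of Theorem 3.* Given a reset machine, use its instructions as names, together with `paid`, `l`, `r`, `x` and `y`. For z ∈ {`x`, `y`}, define the following sets of fragments:

```
Main(s,z) ::= <z/>
            | <δ>Main(s',z)</δ> <δ>X</δ> <δ/>   for δ = (s,op,s')

Token(c)  ::= the empty fragment
            | <δ>Token(c)</δ>                   if δ does not reset c
            | <δ><paid/></δ>                    if δ decrements c
```

Here X is Token(c) if δ increments c, and is empty otherwise. Define Main′ in the same way, except that X is `<paid/>` when δ is a decrement. With s₀ the initial state, let

```
K = <l>Main (s0,x)</l> <r>Main (s0,y)</r>
L = <l>Main'(s0,y)</l> <r>Main'(s0,x)</r>
```

Both languages have automata of polynomial size. In a Main or Main′ fragment, the chain of first children spells a sequence of instructions, which we call its *spine*.

*Long runs prevent separation.* Let δ₁…δₙ be a run. Match each decrement with a distinct earlier increment of the same counter, with no reset of that counter in between. Build a Main fragment with this spine. The token of each matched increment follows the run up to its decrement and ends there in `paid`. The other tokens are empty.

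Adding `paid` to the middle element at each decrement gives a Main′ fragment with the same forks. The forks involving `paid` were already supplied by a token, and the fork of an empty element is still supplied by the third sibling.

Use these fragments below both `l` and `r`, with the end markers prescribed by K and L. For k ≤ n, the k-forks that involve an end marker see neither `l` nor `r`. The two documents thus have the same k-forks, and no separator of either kind exists at k.

*Termination gives separation.* Suppose all runs have length at most T, and let k = T + 4. Assume that f ∈ K and f′ ∈ L have the same k-profile, under any view. Then they have the same paths of length less than k. Let w be the spine of f′ below `l`.

If |w| ≤ T, then f contains the path `l` w `y`, which is impossible.

Otherwise, let δ₁…δ_{T+1} be a prefix of w. For each decrement δᵢ in it, f contains the path `l` δ₁…δᵢ `paid`. This path comes from a token of the decremented counter. The token was created at an earlier increment in this prefix and has passed no reset of its counter. Each position creates at most one token, and each token pays at most once. So no counter becomes negative along the prefix, which is a run of length T + 1. This is a contradiction.

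Hence K and L are separable, in either sense, exactly when the machine terminates. In that case the least k lies between T + 1 and T + 4. The first claim follows from Fact 2. A primitive recursive bound on k would bound T, and would give a primitive recursive termination test by exploring all runs up to that length. This proves the second claim. □

## 8. CONCLUSIONS

When the wanted and the unwanted documents form regular sets, the context size need not be guessed. An algorithm computes the least adequate value or reports that none exists. This value can outgrow every primitive recursive function, so the small contexts found in practice reflect how schemas are written and cannot be guaranteed in general.

Two questions remain open. We have not determined the exact complexity of the problem. We also do not know whether separation stays decidable for Boolean combinations of arbitrary XSDs, whose types may remember ancestors at any distance.

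## 9. REFERENCES

[1] G. J. Bex, W. Gelade, F. Neven, and S. Vansummeren. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Transactions on the Web*, 4(4), 2010.

[2] G. J. Bex, F. Neven, and S. Vansummeren. Inferring XML Schema Definitions from XML data. In *VLDB*, pages 998–1009, 2007.

[3] M. Bojańczyk. It is undecidable if two regular tree languages can be separated by a deterministic tree-walking automaton. *Fundamenta Informaticae*, 154, 2017.

[4] M. Bojańczyk and I. Walukiewicz. Forest algebras. In *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

[5] T. Colcombet and C. Löding. Regular cost functions over finite trees. In *LICS*, 2010.

[6] S. Demri and R. Lazić. LTL with the freeze quantifier and register automata. *ACM Transactions on Computational Logic*, 10(3), 2009.

[7] A. Finkel and P. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science*, 256, 2001.

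[8] D. D. Freydenberger and T. Kötzing. Fast learning of restricted regular expressions and DTDs. *Theory of Computing Systems*, 57(4), 2015.

[9] W. Gelade, T. Idziaszek, W. Martens, F. Neven, and J. Paredaens. Simplifying XML Schema: single-type approximations of regular tree languages. *Journal of Computer and System Sciences*, 79(6):910–936, 2013.

[10] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[11] J. Goubault-Larrecq and S. Schmitz. Deciding piecewise testable separability for regular tree languages. In *ICALP*, 2016.

[12] R. M. Karp and R. E. Miller. Parallel program schemata. *Journal of Computer and System Sciences*, 3(2), 1969.

[13] C. Löding and W. Thomas. On the Boolean closure of deterministic top-down tree automata. arXiv:2401.06596, 2024.

[14] W. Martens, F. Neven, T. Schwentick, and G. J. Bex. Expressiveness and complexity of XML Schema. *ACM Transactions on Database Systems*, 31(3):770–813, 2006.

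[15] T. Place and L. Segoufin. A decidable characterization of locally testable tree languages. *Logical Methods in Computer Science*, 7(4), 2011.

[16] T. Place, L. van Rooijen, and M. Zeitoun. On separation by locally testable and locally threshold testable languages. *Logical Methods in Computer Science*, 10(3), 2014.

[17] P. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *MFCS*, 2010.

[18] H. Straubing. Finite semigroup varieties of the form V ∗ D. *Journal of Pure and Applied Algebra*, 36, 1985.
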